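\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mes}{\operatorname{mes}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Zero-Sum Differential Games with General Fractional Dynamics:\\ Exact Conditions for the Value and Its Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a zero-sum game for the system $x=x_0+Kz$, $z=f(t,x,u,v)$, where $K$ is a Volterra operator whose kernel is a measure. Equations with the Caputo derivative have this form, and so do equations with a Caputo-type derivative that has an arbitrary nonnegative, nonincreasing, integrable kernel. The function $f$ is locally Lipschitz in $x$, has linear growth and satisfies the Isaacs condition. The quality index is uniformly continuous in the $L^2$ norm on uniformly bounded sets.
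When $K$ is the convolution with a finite measure, we prove that all such games have a value if and only if the measure has no atoms. For normalized games with $f$ independent of $x$, we compute from the atoms the exact largest gap between the upper and lower values. For a measure without atoms, the values of approximating games of retarded type converge in all games if and only if the measure is Rajchman. The same condition decides whether piecewise constant feedback controls are always nearly optimal.
In particular, a Caputo-type derivative yields a value in all games exactly when its kernel is unbounded. For the Caputo derivative of order $\alpha\in(0,1)$ and a quality index that is Lipschitz in the uniform norm, the Gr\"unwald--Letnikov approximations converge to the value with the sharp order $h^\alpha$.
\end{abstract}

\section{Introduction}

This paper concerns the existence of the value in zero-sum differential games \cite{Friedman,KS} whose dynamics has memory. Our starting point is the main theorem of Gomoyunov \cite{G19} for the system $({}^CD^\alpha x)(t)=f(t,x(t),u(t),v(t))$, $\alpha\in(0,1)$. Under the Isaacs condition and standard regularity assumptions, it makes three assertions:
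\begin{enumerate}
\item[(I)] the game has a value;
\item[(II)] this value is the limit of the values of approximating games of retarded type;
\item[(III)] feedback procedures with a guide and piecewise constant controls guarantee the value with any prescribed accuracy.
\end{enumerate}

The value was later characterized as a viscosity solution of a path-dependent Hamilton--Jacobi equation \cite{G21}. The result closest to ours is \cite{G24}. It gives the value and optimal positional strategies for Volterra equations with a non-degenerate kernel that has at most a weak power singularity. In these works the kernel is a function, and the motions form a relatively compact set of continuous functions. Related existence theorems cover time-delay systems with measurable dependence on time \cite{G26}, neutral-type systems in Hale's form \cite{GL}, and Volterra operator games in which each player controls a separate system \cite{Chernov}. We know of no necessary condition on the kernel for any of (I)--(III).

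We determine the kernels for which each assertion holds. As in \cite[Sect.~4]{G19}, the fractional equation can be written as a neutral-type equation
\[
\dot y(t)=f\Big(t,\;x_0+\int_{[0,t]}\kappa(t,ds)\,\dot y(s),\;u(t),v(t)\Big),
\]
where $\kappa(t,ds)=(t-s)^{\alpha-1}ds/\Gamma(\alpha)$. We let $\kappa(t,\cdot)$ be a general measure, subject to uniform bounds on its mass. We keep the Lipschitz, growth and Isaacs conditions of \cite{G19} and require only measurability of $f$ in $t$. Motions may now be discontinuous, so the quality index is assumed uniformly continuous in the $L^2$ norm on uniformly bounded sets. In the Caputo case this covers every index admitted in \cite{G19}.

Theorem~\ref{thm:main} proves (I) for every non-atomic kernel whose mass near the diagonal $s=t$ is uniformly small. The kernel may be singular with respect to the Lebesgue measure, and the set of motions need not be relatively compact even in $L^2$. If the integral operator is also compact, then (II) and (III) hold. Theorem~\ref{thm:converse} shows, for scalar kernels, that non-atomicity is necessary for (I) and that, given non-atomicity, compactness is necessary for each of (II) and (III). It also shows that the largest gap between the upper and lower values, over normalized games with $f$ independent of $x$, equals
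\[
\Big(2\int_0^T\sum_s|\kappa(t,\{s\})|^2\,dt\Big)^{1/2}.
\]

For a Caputo-type derivative \cite{Kochubei,Toaldo} with a nonnegative, nonincreasing, integrable kernel $k$, it follows that (I) holds for all games if and only if $k(0+)=\infty$. So it fails for the Caputo--Fabrizio and Atangana--Baleanu derivatives \cite{CF,AB}; other defects of bounded kernels are discussed in \cite{DGGS}. We also give a kernel with $t^{-1/4}\le k(t)\le t^{-1/2}$ for which (I) holds while (II) and (III) fail. In the setting of \cite{G19} itself, we obtain the sharp rate in (II) for Lipschitz quality indices.

Several tools come from earlier work. Extremal aiming and control with a guide are due to Krasovskii and Subbotin \cite{KS}, and the accompanying quadratic estimate is akin to Blackwell's \cite{Blackwell}. Our guide plays one of Friedman's step games \cite{Friedman}. Evaluating the guide's velocity along the observed motion is an idea of Kryazhimskii \cite{Kr}. The continuation of a history by zero velocity is used in \cite{G21,G24}. What allows us to dispense with compactness is the choice of the aiming direction. It is a function of time on each step, obtained by applying the adjoint operator to the accumulated error, and the total error is then controlled by the sum of the squared masses of the steps.

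Sect.~\ref{sec:not} collects facts about kernels. The game is posed in Sect.~\ref{sec:game} and approximated in Sect.~\ref{sec:approx}. Sect.~\ref{sec:guide} constructs the control procedures. The two theorems are proved in Sects.~\ref{sec:value} and~\ref{sec:nec} and applied to fractional equations in Sect.~\ref{sec:frac}. Sect.~\ref{sec:concl} concludes.

\section{Notations and Definitions}\label{sec:not}

Fix $T>0$. We write $|\cdot|$ for the Euclidean norm in $\R^n$ and for the induced matrix norm, $B(R)$ for the closed ball of radius $R$ about the origin, $\mes$ for the Lebesgue measure, and $r_+=\max\{r,0\}$. The spaces $L^2$ and $L^\infty$ are taken over $[0,T]$, with norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Functions that agree almost everywhere are identified, and Borel representatives are used in integrals.

A \emph{kernel} is a family $\kappa(t,\cdot)$, $t\in[0,T]$, of $(n\times n)$-matrix valued Borel measures on $[0,T]$ with the following properties. The measure $\kappa(t,\cdot)$ is concentrated on $[0,t]$. The function $t\mapsto\kappa(t,B)$ is Borel for each Borel set $B$. For some $N>0$, the variations $|\kappa|(t,\cdot)$ satisfy
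\begin{equation}\label{eq:N}
|\kappa|(t,[0,T])\le N,\qquad \int_0^T|\kappa|(t,B)\,dt\le N\mes B
\end{equation}
for all $t$ and $B$. A kernel is \emph{scalar} if it is a real signed measure times the identity matrix. Such a kernel acts in every dimension. Put
\[
(Kz)(t)=\int\kappa(t,ds)\,z(s),\qquad (|K|\varphi)(t)=\int\varphi(s)\,|\kappa|(t,ds).
\]
By \eqref{eq:N} and the Cauchy--Schwarz inequality, these operators are well defined on $L^2$ and $L^\infty$ and have norm at most $N$ in both spaces. We denote the adjoint of $K$ in $L^2$ by $K^*$.

For $\delta\ge0$, define
\[
W(\delta)=\Big(\int_0^T\iint_{|s-s'|\le\delta}|\kappa|(t,ds)\,|\kappa|(t,ds')\,dt\Big)^{1/2}.
\]
By dominated convergence, $W(\delta)\downarrow W(0)$ as $\delta\downarrow0$, and $W(0)^2=\int_0^T\sum_s|\kappa(t,\{s\})|^2dt$. For an interval $I$, let $w(I)=\int_0^T|\kappa|(t,I)^2dt$. If the intervals $I_j$ are disjoint and have lengths at most $\delta$, then
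\begin{equation}\label{eq:w}
\|K(\one_{I_j}z)\|_2^2\le\|z\|_\infty^2\,w(I_j),\qquad \sum_j w(I_j)\le W(\delta)^2 .
\end{equation}

We call the kernel \emph{non-atomic} if $W(0)=0$, that is, if $\kappa(t,\cdot)$ has no atoms for almost every $t$. We call it \emph{compact} if $K$ is a compact operator from $L^\infty$ to $L^2$. The following condition makes the state equation well posed.
\begin{description}
\item[$(K)$] There is a function $\chi$ with $\chi(\eta)\to0$ as $\eta\downarrow0$ such that $|\kappa|(t,[t-\eta,t])\le\chi(\eta)$ for all $t$ and all $\eta>0$.
\end{description}

\begin{lemma}\label{lem:gronwall}
Let $(K)$ hold, let $L>0$, and let $\|\cdot\|$ be either $\|\cdot\|_2$ or $\|\cdot\|_\infty$. For all large $\beta$, the operator $L|K|$ has norm at most $1/2$ with respect to the norm $\|e^{-\beta t}\varphi\|$. Consequently, there is a constant $C(L)$, depending only on $L,N,T,\chi$, such that $0\le\varphi\le L|K|\varphi+\psi$ and $\|\varphi\|<\infty$ imply $\|\varphi\|\le C(L)\|\psi\|$.
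\end{lemma}
\begin{proof}
Let $\varepsilon_\beta=\sup_t\int e^{-\beta(t-s)}|\kappa|(t,ds)$. Then $\varepsilon_\beta\le\chi(\eta)+Ne^{-\beta\eta}$ for every $\eta>0$, so $\varepsilon_\beta\to0$ as $\beta\to\infty$. The weighted norm of $|K|$ is at most $\varepsilon_\beta$ in $L^\infty$. In $L^2$ it is at most $(N\varepsilon_\beta)^{1/2}$, by the Cauchy--Schwarz inequality and \eqref{eq:N}. We may take $C(L)=2e^{\beta T}$ with $\beta$ large.
\end{proof}

\begin{lemma}\label{lem:weak}
Let the kernel be compact. If a sequence $g_i$ is bounded in $L^\infty$ and $\max_t|\int_0^tg_i(s)ds|\to0$, then $\|Kg_i\|_2\to0$.
\end{lemma}
\begin{proof}
Step functions are dense in $L^2$, so $g_i\to0$ weakly in $L^2$. Hence $Kg_i\to0$ weakly. This sequence is relatively compact, so it converges in norm.
\end{proof}

\section{Differential Game with a Measure Kernel}\label{sec:game}

\subsection{Dynamical System}

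Fix $R_0>0$. A \emph{position} is a triple $\xi=(t_*,x_0,z_*)$, where $t_*\in[0,T)$, $x_0\in B(R_0)$, and $z_*\colon[0,t_*)\to B(R_0)$ is measurable. Let $G$ be the set of all positions. The system is
\begin{equation}\label{eq:sys}
x=x_0+Kz,\qquad
z(t)=\begin{cases}z_*(t),&t\in[0,t_*),\\ f(t,x(t),u(t),v(t)),&t\in[t_*,T].\end{cases}
\end{equation}
The controls of the first and second players are measurable functions $u\colon[t_*,T]\to\U$ and $v\colon[t_*,T]\to\V$. The sets $\U$ and $\V$ are nonempty compact subsets of Euclidean spaces. A \emph{motion} is a function $x\in L^\infty$ that satisfies \eqref{eq:sys} almost everywhere. We call $z$ its \emph{velocity}. In the fractional case, $z={}^CD^\alpha x$.

We impose the following conditions on $f\colon[0,T]\times\R^n\times\U\times\V\to\R^n$.
\begin{description}
\item[$(A.1)$] $f$ is Borel in $t$ and continuous in $(x,u,v)$.
\item[$(A.2)$] On every ball, $f$ is Lipschitz in $x$, uniformly in $(t,u,v)$.
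\item[$(A.3)$] $|f(t,x,u,v)|\le c(1+|x|)$ for some constant $c>0$.
\item[$(A.4)$] $\min_{u\in\U}\max_{v\in\V}\langle s,f(t,x,u,v)\rangle=\max_{v\in\V}\min_{u\in\U}\langle s,f(t,x,u,v)\rangle$ for all $t$, $x$ and $s\in\R^n$.
\end{description}
Let $s(\cdot)$ and $x(\cdot)$ be measurable. By $(A.1)$, $(A.4)$ and the measurable maximum theorem \cite[Theorem~18.19]{AlB}, there are measurable functions $u(\cdot)$ and $q(\cdot)$ such that
\begin{equation}\label{eq:saddle}
\langle s(t),f(t,x(t),u(t),v)\rangle\le\langle s(t),f(t,x(t),p,q(t))\rangle\quad\text{for all }p\in\U,\ v\in\V .
\end{equation}
Indeed, it suffices to take for $u(t)$ a minimax point and for $q(t)$ a maximin point.

\begin{proposition}\label{prop:motion}
Let $(K)$ and $(A.1)$--$(A.3)$ hold. Every position and pair of controls generate a unique motion. Its restriction to $[0,\tau)$ depends on the controls only through their values before $\tau$. There are constants $M\ge R_0$ and $R\ge R_0+NM$, depending only on $N,T,\chi,R_0,c$, such that every motion satisfies
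\[
\|x\|_\infty\le R,\qquad |f(t,x(t),p,q)|\le M\quad\text{for a.e. }t\text{ and all }p\in\U,\ q\in\V .
\]
\end{proposition}
\begin{proof}
Any motion satisfies $|x|\le R_0+N(R_0+c)+c|K||x|$. By Lemma~\ref{lem:gronwall},
\[
\|x\|_\infty\le R_1:=C(c)\big(R_0+N(R_0+c)\big).
\]
Put $M=\max\{R_0,c(1+R_1)\}$ and $R=\max\{R_1,R_0+NM\}$. Compose $f$ with the projection of $x$ onto $B(R)$. The new function is globally Lipschitz in $x$ and still satisfies $(A.3)$. By Lemma~\ref{lem:gronwall} and the contraction principle, the modified equation has a unique solution in $L^\infty$. The bound $R_1$ applies to both equations, so they have the same solutions. The same argument on $[0,\tau)$ proves the assertion about restrictions.
\end{proof}

From now on, $L>0$ is a Lipschitz constant of $f$ on $B(R)$, and $C_0=C(L)$.

\subsection{Quality Index and the Game Value}

The first player minimizes, and the second maximizes, the index $\gamma(u,v)=\sigma(x)$. We assume the following.
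\begin{description}
\item[$(A.5)$] On every ball of $L^\infty$, the function $\sigma\colon L^\infty\to\R$ is uniformly continuous with respect to $\|\cdot\|_2$.
\end{description}
Balls are convex and bounded, so $\sigma$ is bounded on them. Thus the modulus
\[
m(r)=\sup\{|\sigma(x)-\sigma(x')|:\ \|x\|_\infty,\|x'\|_\infty\le R,\ \|x-x'\|_2\le r\}
\]
is finite and nondecreasing, and $m(0+)=0$.

A \emph{non-anticipative strategy} of the first player is a map $\mathbf a$ from the second player's controls to the first player's controls such that, for every $\tau$, the restriction of $\mathbf a(v)$ to $[t_*,\tau)$ depends only on the restriction of $v$ to $[t_*,\tau)$. Strategies $\mathbf b$ of the second player are defined symmetrically. The lower and upper values are
\[
\rho^-(\xi)=\inf_{\mathbf a}\sup_v\gamma(\mathbf a(v),v),\qquad
\rho^+(\xi)=\sup_{\mathbf b}\inf_u\gamma(u,\mathbf b(u)).
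\]
When they are equal, their common value $\rho(\xi)$ is the \emph{value} of the game.

\subsection{Feedback Procedures}

Let $\Delta$ be a partition $t_*=\tau_1<\dots<\tau_{\ell+1}=T$. Its steps are $I_j=[\tau_j,\tau_{j+1})$, and $\diam\Delta$ is their largest length. A \emph{feedback procedure} on $\Delta$ chooses the player's control on each $I_j$ from the initial position and the velocity history on $[0,\tau_j)$. The opponent's control is not observed. For the fractional equations of Sect.~\ref{sec:frac}, the velocity history is determined by $x_0$ and the history of $x$. A procedure is \emph{piecewise constant} if it always chooses a constant on each step.

Consider any rule that determines a player's control on $I_j$ from the play before $\tau_j$. Such a rule defines a non-anticipative strategy. It can also be played against any non-anticipative strategy of the opponent, the two controls being constructed on $I_1,I_2,\dots$ in turn. This gives the following principle.
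\begin{description}
\item[$(P)$] If such a rule of the first player guarantees $\gamma\le\bar\gamma$ against all $v$, then $\rho^\pm\le\bar\gamma$. If such a rule of the second player guarantees $\gamma\ge\bar\gamma$ against all $u$, then $\rho^\pm\ge\bar\gamma$.
\end{description}

\section{Approximating Differential Game}\label{sec:approx}

\begin{lemma}\label{lem:stab}
Let $(A.1)$--$(A.3)$ hold, and let two kernels satisfy \eqref{eq:N} and $(K)$ with the same $N$ and $\chi$. Let $K,\widetilde K$ be their operators, and let $x,\widetilde x$ be the motions generated by the same position and controls. Then, in each of the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$,
\[
\|x-\widetilde x\|\le C_0M\sup_{\|z\|_\infty\le1}\|(K-\widetilde K)z\| .
\]
\end{lemma}
\begin{proof}
We have $x-\widetilde x=K(z-\widetilde z)+(K-\widetilde K)\widetilde z$, where $|z-\widetilde z|\le L|x-\widetilde x|$ and $\|\widetilde z\|_\infty\le M$. Apply Lemma~\ref{lem:gronwall}.
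\end{proof}

For $z\in L^\infty$, put $y(t)=\int_0^{t_+}z(s)ds$. For $h>0$, define $(S_hz)(s)=(y(s)-y(s-h))/h$. The \emph{approximating game} is obtained by replacing $K$ with $K_h=KS_h$. Its equation is of retarded type:
\begin{equation}\label{eq:ret}
\dot y(t)=f\Big(t,\;x_0+\int\kappa(t,ds)\,\frac{y(s)-y(s-h)}{h},\;u(t),v(t)\Big).
\end{equation}
The kernel of $K_h$ is
\[
\kappa_h(t,B)=\frac1h\int\mes\big(B\cap[s-h,s]\big)\,\kappa(t,ds).
\]
This formula shows that $\kappa_h$ inherits \eqref{eq:N} and $(K)$ with the same $N$ and $\chi$. It has a bounded density, so it is non-atomic and compact. We denote the lower and upper values of the approximating game by $\rho_h^\pm$.

\begin{lemma}\label{lem:approx}
Let $(K)$ and $(A.1)$--$(A.5)$ hold, and let the kernel be compact. Then $\rho_h^\pm\to\rho^\pm$ as $h\downarrow0$, uniformly on $G$.
\end{lemma}
\begin{proof}
If $\|z\|_\infty\le1$, then $\|z-S_hz\|_\infty\le2$ and
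\[
\Big|\int_0^t(z-S_hz)\,ds\Big|=\Big|y(t)-\frac1h\int_{t-h}^ty(s)\,ds\Big|\le h .
\]
By Lemma~\ref{lem:weak}, $d(h):=\sup_{\|z\|_\infty\le1}\|(K-K_h)z\|_2\to0$. The two games have the same controls and strategies. Hence Lemma~\ref{lem:stab} gives $|\rho_h^\pm-\rho^\pm|\le m(C_0Md(h))$.
\end{proof}

\section{Players' Control Procedures with a Guide}\label{sec:guide}

In this section, $(K)$ and $(A.1)$--$(A.5)$ are assumed. We fix a position $\xi$, a number $\varepsilon>0$, and a partition $\Delta$ with $\diam\Delta\le\delta$. The constructions are given for the first player.

\subsection{The Guide}

Consider the $\ell$-step game in which, on each $I_j$, the second player announces a measurable control $q_j$ and the first player then replies with a measurable control $p_j$. Put
\[
\rho_\Delta=\sup_{q_1}\inf_{p_1}\cdots\sup_{q_\ell}\inf_{p_\ell}\gamma(p,q).
\]

\begin{lemma}\label{lem:step}
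There is a rule $\Pi$ that determines each $p_j$ from $q_1,\dots,q_j$ and ensures $\gamma(p,q)\le\rho_\Delta+\varepsilon$ for every $q$. Moreover, $\rho_\Delta\le\min\{\rho^-,\rho^+\}$.
\end{lemma}
\begin{proof}
The index is bounded. To obtain $\Pi$, choose each $p_j$ so that it attains the corresponding infimum to within $\varepsilon/\ell$. In the same way, the second player can choose each $q_j$ from $p_1,\dots,p_{j-1}$ so that $\gamma\ge\rho_\Delta-\varepsilon$. By $(P)$, $\rho^\pm\ge\rho_\Delta-\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

The \emph{guide} is a second copy of \eqref{eq:sys}. It starts from $\xi$ and is driven by controls $p$ and $q$, both chosen by the first player. At time $\tau_j$ he chooses $u$ and $q$ on $I_j$, as described below, and obtains $p$ on $I_j$ from $\Pi$. The motion $x'$ of the guide therefore satisfies $\sigma(x')\le\rho_\Delta+\varepsilon$.

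Let $x$ be the actual motion and $z$ its velocity. Define
\[
g(t)=z(t)-f(t,x(t),p(t),q(t))\quad(t\ge t_*),\qquad g(t)=0\quad(t<t_*).
\]
Then $|g|\le2M$, and at time $\tau_j$ the player knows $g$ on $[0,\tau_j)$. Subtracting the equations for $x$ and $x'$ gives $|x-x'|\le|Kg|+L|K||x-x'|$. By Lemma~\ref{lem:gronwall},
\begin{equation}\label{eq:guide}
\gamma=\sigma(x)\le\rho_\Delta+\varepsilon+m\big(C_0\|Kg\|_2\big).
\end{equation}

It remains to choose $u$ and $q$ so that $Kg$ is small. At time $\tau_j$, the player computes the forecast
\[
\widehat x(t)=x_0+K(\one_{[0,\tau_j)}z)(t),\qquad t\in I_j .
\]
It takes values in $B(R)$. For $t<t_*$ we put $\widehat x(t)=x(t)$. Since $\kappa(t,\cdot)$ is concentrated on $[0,t]$, we have $|x(t)-\widehat x(t)|\le M|\kappa|(t,I_j)$ for a.e.\ $t\in I_j$. Thus \eqref{eq:w} yields
\begin{equation}\label{eq:forecast}
\|x-\widehat x\|_2\le MW(\delta).
\end{equation}

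\subsection{Aiming by the Adjoint Operator}

\begin{lemma}\label{lem:aim}
The controls $u$ and $q$ can be chosen by a feedback procedure so that, for every $v$,
\[
\|Kg\|_2\le2M(1+LN)\,W(\delta).
\]
\end{lemma}
\begin{proof}
Along with the controls, the player builds a function $\widetilde g$ with $|\widetilde g|\le2M$, starting from $\widetilde g=0$ on $[0,t_*)$. Suppose that $\widetilde g$ is known on $[0,\tau_j)$. Put
\[
e_j=K(\one_{[0,\tau_j)}\widetilde g)\in L^2,\qquad s(t)=(K^*e_j)(t),\quad t\in I_j .
\]
Choose $u$ and $q$ on $I_j$ by \eqref{eq:saddle}, with this $s$ and with $\widehat x$ in place of $x$. Whatever $v$ and $p$ are, the Lipschitz condition gives
\begin{equation}\label{eq:sg}
\langle s(t),g(t)\rangle\le2L\,|s(t)|\,|x(t)-\widehat x(t)|\quad\text{for a.e. }t\in I_j .
\end{equation}
At time $\tau_{j+1}$, when $g$ is known on $I_j$, define there
\[
\widetilde g=g-\frac{\langle s,g\rangle_+}{|s|^2}\,s,
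\]
with $\widetilde g=g$ where $s=0$. This is the projection of $g(t)$ onto the half-space $\{\langle s(t),\cdot\rangle\le0\}$. Together with \eqref{eq:sg}, this gives
\[
\langle s,\widetilde g\rangle\le0,\qquad|\widetilde g|\le|g|\le2M,\qquad|g-\widetilde g|\le2L|x-\widehat x| .
\]
By the definition of the adjoint and by \eqref{eq:w},
\[
\|e_{j+1}\|_2^2=\|e_j\|_2^2+2\int_{I_j}\langle s,\widetilde g\rangle\,dt+\|K(\one_{I_j}\widetilde g)\|_2^2\le\|e_j\|_2^2+4M^2w(I_j).
\]
Since $e_1=0$, summation gives $\|K\widetilde g\|_2\le2MW(\delta)$. Finally, $\|K(g-\widetilde g)\|_2\le2LNMW(\delta)$ by \eqref{eq:forecast}.
\end{proof}

\subsection{Aiming by Piecewise Constant Controls}

\begin{lemma}\label{lem:const}
Let the kernel be non-atomic and compact. Then $u$ and $q$ can be chosen by a piecewise constant feedback procedure so that $\|Kg\|_2\to0$ as $\delta\downarrow0$, uniformly in $\xi$, $\Delta$, $\varepsilon$ and $v$.
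\end{lemma}
\begin{proof}
For an integrable function $\varphi$ with values in a separable Banach space, put
\[
\osc_\Delta\varphi=\sum_j\frac1{\mes I_j}\int_{I_j}\int_{I_j}\|\varphi(t)-\varphi(\theta)\|\,dt\,d\theta .
\]
This is a seminorm, and it is at most $2\|\varphi\|_{L^1}$. For continuous $\varphi$ it tends to zero with $\delta$, uniformly in $t_*$ and $\Delta$. By density, it tends to zero uniformly on every relatively compact subset of $L^1$.

Let $F(t)=f(t,\widehat x(t),\cdot,\cdot)\in C(\U\times\V,\R^n)$. This function is bounded and measurable, and its restriction to $I_j$ is known at time $\tau_j$. Choose $\theta_j\in I_j$ such that $\int_{I_j}\|F(t)-F(\theta_j)\|dt$ does not exceed the $j$th term of $\osc_\Delta F$. Put $s_j=\int_0^{\tau_j}g\,dt$, so that $|s_j|\le2MT$. On $I_j$, let $(u,q)$ be a constant saddle point of $\langle s_j,F(\theta_j)(\cdot,\cdot)\rangle$. It exists by $(A.4)$. Then
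\[
\langle s_j,g(t)\rangle\le2|s_j|\big(\|F(t)-F(\theta_j)\|+L|x(t)-\widehat x(t)|\big)\quad\text{for a.e. }t\in I_j .
\]
Expanding $|s_{j+1}|^2=|s_j+\int_{I_j}g\,dt|^2$ and summing, we obtain
\begin{equation}\label{eq:sj}
\max_j|s_j|^2\le8MT\big(\osc_\Delta F+L\|x-\widehat x\|_{L^1}\big)+4M^2T\delta .
\end{equation}

Let $\mathbf f(t)=f(t,\cdot,\cdot,\cdot)\in C(B(R)\times\U\times\V,\R^n)$. This is a fixed bounded measurable function, and
\[
\osc_\Delta F\le\osc_\Delta\mathbf f+L\osc_\Delta\widehat x\le\osc_\Delta\mathbf f+L\osc_\Delta x+2L\|x-\widehat x\|_{L^1}.
\]
All motions belong to the relatively compact set $B(R_0)+K\{z:\|z\|_\infty\le M\}$. By \eqref{eq:forecast} and $W(0)=0$, the right-hand side of \eqref{eq:sj} therefore tends to zero uniformly. So does
\[
\max_t\Big|\int_0^tg\,ds\Big|\le\max_j|s_j|+2M\delta .
\]
Lemma~\ref{lem:weak} completes the proof.
\end{proof}

\section{Value of the Game}\label{sec:value}

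\begin{theorem}\label{thm:main}
Let $(K)$ and $(A.1)$--$(A.5)$ hold, and let the kernel be non-atomic.
\begin{enumerate}
\item The game has a value $\rho(\xi)$ at every $\xi\in G$. Put $C_1=2C_0M(1+LN)$. For every $\varepsilon>0$ and every partition with $\diam\Delta\le\delta$, the first and second players have feedback procedures with a guide that guarantee, respectively,
\[
\gamma\le\rho(\xi)+m(C_1W(\delta))+\varepsilon,\qquad\gamma\ge\rho(\xi)-m(C_1W(\delta))-\varepsilon .
\]
\item If the kernel is also compact, then the values $\rho_h$ of the approximating games \eqref{eq:ret} converge to $\rho$ as $h\downarrow0$, uniformly on $G$.
\item If the kernel is also compact, then for every $\zeta>0$ there is $\delta>0$ with the following property. For every $\xi\in G$ and every partition with $\diam\Delta\le\delta$, the players have piecewise constant feedback procedures with a guide that guarantee $\gamma\le\rho(\xi)+\zeta$ and $\gamma\ge\rho(\xi)-\zeta$, respectively.
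\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:guide} and Lemmas~\ref{lem:step} and~\ref{lem:aim}, the first player has a feedback procedure that guarantees
\[
\gamma\le\min\{\rho^-,\rho^+\}+m(C_1W(\delta))+\varepsilon .
\]
By $(P)$, the right-hand side is also an upper bound for $\max\{\rho^-,\rho^+\}$. Letting $\varepsilon\downarrow0$ and $\delta\downarrow0$, we get $\rho^-=\rho^+$. This proves part~1 for the first player.

Part~2 follows from Lemma~\ref{lem:approx}. The approximating games have values because part~1 applies to $\kappa_h$. For the first player, part~3 follows from \eqref{eq:guide} with $\varepsilon=\zeta/2$ and from Lemmas~\ref{lem:step} and~\ref{lem:const}.

For the second player, interchange the players and replace $\sigma$ with $-\sigma$. Condition $(A.4)$ for the new game is the original condition with $-s$ in place of $s$, and the new value is $-\rho$.
\end{proof}

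\section{Necessity of the Conditions}\label{sec:nec}

Let the kernel be scalar. We call a game \emph{elementary} if:
\begin{itemize}
\item $t_*=0$ and $x_0=0$;
\item $f=f(t,u,v)$ is continuous, does not depend on $x$, and satisfies $|f|\le1$ and $(A.4)$;
\item $|\sigma(x)-\sigma(x')|\le\|x-x'\|_2$ for all $x,x'$.
\end{itemize}
The dimension $n$ and the sets $\U,\V$ are arbitrary. Elementary games satisfy $(A.1)$--$(A.5)$. Their motions are given by an explicit formula, so $(K)$ is not needed in this section.

\begin{theorem}\label{thm:converse}
Let the kernel be scalar.
\begin{enumerate}
\item The supremum of $\rho^+-\rho^-$ over all elementary games equals $\sqrt2\,W(0)$.
\item Let the kernel be non-atomic but not compact, and let $\kappa_h$, $h>0$, be any family of compact scalar kernels. Then there is an elementary game with value $0$ such that neither the lower nor the upper values of the corresponding games with kernels $\kappa_h$ tend to $0$ as $h\downarrow0$.
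\item Let the kernel be non-atomic but not compact. Then there are an elementary game with value $0$ and a number $d>0$ such that no piecewise constant procedure of the first player, on any partition, guarantees $\gamma<d$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1, upper bound.} We use random rounding in the manner of Maurey \cite{Pisier}. Fix an elementary game, strategies $\mathbf a$ and $\mathbf b$, a partition with $\diam\Delta\le\delta$, and $\varepsilon\in(0,1)$. We construct controls $u$ and $q$ step by step so that the velocities
\[
z=f(\cdot,u,\mathbf b(u)),\qquad z'=f(\cdot,\mathbf a(q),q)
\]
produce close motions.

Suppose that $u$ and $q$ are defined on $[0,\tau_j)$. By non-anticipativity, this determines $e_j=K(\one_{[0,\tau_j)}(z-z'))$. Let $P\subset L^2$ be the set of the functions $\one_{I_j}z$ obtained from all extensions of $u$ to $I_j$. Let $Q$ be the set of the functions $\one_{I_j}z'$ obtained from all extensions of $q$. By \eqref{eq:saddle}, for each $s\in L^2$ some element of $P-Q$ has a nonpositive scalar product with $s$. By the separation theorem, zero lies in the closure of $\conv P-\conv Q$.

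Hence there are independent random elements $Z\in P$ and $Z'\in Q$, each taking finitely many values, such that $\|\mathsf EZ-\mathsf EZ'\|_2\le\varepsilon$. By independence and \eqref{eq:w},
\[
\mathsf E\|e_j+KZ-KZ'\|_2^2\le(\|e_j\|_2+N\varepsilon)^2+\mathsf E\|KZ\|_2^2+\mathsf E\|KZ'\|_2^2\le\|e_j\|_2^2+C_2\varepsilon+2w(I_j).
\]
Here we used $\|e_j\|_2\le2N\sqrt T$ and put $C_2=N^2(4\sqrt T+1)$. Extend $u$ and $q$ according to a realization for which the squared norm does not exceed its mean. After $\ell$ steps,
\[
\|Kz-Kz'\|_2^2\le2W(\delta)^2+C_2\ell\varepsilon .
\]
Now $\sigma(Kz)\ge\inf_{\bar u}\gamma(\bar u,\mathbf b(\bar u))$ and $\sigma(Kz')\le\sup_v\gamma(\mathbf a(v),v)$. Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$. Since $\mathbf a$ and $\mathbf b$ are arbitrary, we obtain $\rho^+-\rho^-\le\sqrt2\,W(0)$.

\emph{Part 1, lower bound.} Divide $[0,T)$ into $\ell$ equal steps $I_j$, and put
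\[
b_\ell^2=\inf\Big\{\sum_{j=1}^{\ell}\|K(\one_{I_j}u)\|_2^2:\ u\colon[0,T]\to\{-1,1\}\text{ Borel}\Big\}.
\]
Let $u_\ell$ attain this infimum to within $1/\ell$. Fix $t<T$ and finitely many atoms of $\kappa(t,\cdot)$. For large $\ell$ they lie in different steps. If $I$ is the step that contains the atom $s$, then
\[
|K(\one_Iu_\ell)(t)|\ge|\kappa(t,\{s\})|-|\kappa|(t,I\setminus\{s\}),
\]
and the last term tends to zero as $\ell\to\infty$. Therefore
\[
\liminf_{\ell\to\infty}\sum_j|K(\one_{I_j}u_\ell)(t)|^2\ge\sum_s|\kappa(t,\{s\})|^2 .
\]
Fatou's lemma gives $\liminf_\ell b_\ell\ge W(0)$.

Let $\iota_1,\dots,\iota_\ell$ be the standard basis of $\R^\ell$. Take a continuous function $\varphi\colon[0,T]\to[0,1]$ that vanishes at the partition points and satisfies $\|1-\varphi\|_2\le1/\ell$. Let $x=(x_1,x_2)\in\R^\ell\times\R^\ell$, $\U=\V=\{-1,1\}$, and
\[
f(t,u,v)=\varphi(t)\Big(\frac{u+v}2\,\iota_j,\ \frac{u-v}2\,\iota_j\Big)\quad(t\in I_j),\qquad
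\sigma(x)=\frac{\|x_1\|_2-\|x_2\|_2}{\sqrt2}.
\]
Condition $(A.4)$ holds because $f$ is a sum of a function of $(t,u)$ and a function of $(t,v)$. So the game is elementary. The strategy $\mathbf b(u)=u$ gives $x_2=0$ and $\|x_1\|_2\ge b_\ell-N/\ell$. The strategy $\mathbf a(v)=-v$ gives $x_1=0$ and $\|x_2\|_2\ge b_\ell-N/\ell$. Hence $\rho^+-\rho^-\ge\sqrt2\,(b_\ell-N/\ell)$, and it remains to let $\ell\to\infty$.

\smallskip
For parts 2 and 3 we use two simple facts. A subset of $L^2$ that is not relatively compact contains, for all small $d>0$, a sequence with pairwise distances at least $3d$. We call such a sequence \emph{separated}. Next, for every relatively compact set $S$, some term of a separated sequence is at distance at least $d$ from $S$. Otherwise $S$ would contain a sequence with pairwise distances at least $d$. In both parts, $\U=\V=[-1,1]$.

\emph{Part 3.} Take $n=1$, $f=(u+v)/2$ and $\sigma(x)=\|x\|_2$. The strategy $\mathbf a(v)=-v$ gives $\rho^-=0$, and part~1 then gives $\rho^+=0$. Since $K$ is not compact, there are controls $v_i$ such that the sequence $Kv_i/2$ is separated for some $d>0$. For any partition, the functions $-Ku/2$ with $u$ constant on its steps form a compact set. Some $Kv_i/2$ is at distance at least $d$ from this set. Against this $v_i$, every piecewise constant procedure on the partition yields $\gamma\ge d$.

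\emph{Part 2.} We regard all operators as acting from $L^\infty$ to $L^2$, so that the compact ones form a closed subspace. Suppose that, for every partition, at most one of the operators $z\mapsto K(\one_{I_j}z)$ is non-compact. By \eqref{eq:w}, $K$ is then within $W(\delta)$ of a compact operator for every $\delta>0$. This makes $K$ compact, a contradiction. So some partition has two steps whose operators are non-compact.

Approximate the indicators of these steps in $L^2$. This gives $\theta\in(0,T)$ and continuous functions $\varphi_1,\varphi_2$ with values in $[0,1]$ such that $\varphi_1=0$ on $[\theta,T]$, $\varphi_2=0$ on $[0,\theta]$, and neither of the sets
\[
X=\{K(\varphi_1u):\|u\|_\infty\le1\},\qquad Y=\{K(\varphi_2v):\|v\|_\infty\le1\}
\]
is relatively compact. The sets $X_h$ and $Y_h$ defined in the same way by $\kappa_h$ are relatively compact. Take $n=2$ and $f=(\varphi_1(t)u,\varphi_2(t)v)$.

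If $\dist(a,X_h)\not\to0$ for some $a\in X$, let $\sigma(x)=\|x_1-a\|_2$. Then $\rho^\pm=0$ and $\rho_h^\pm=\dist(a,X_h)$, as required.

Otherwise, choose $d>0$ such that both $X$ and $Y$ contain separated sequences, and let $a_i\in X$ be one of them. Choose $h_i\downarrow0$ with $\dist(a_i,X_{h_i})<d/2$. Then choose $c_i\in Y$ with $\dist(c_i,Y_{h_i})\ge d$. The function
\[
\sigma(x)=-\sup_i\min\big\{(d-\|x_1-a_i\|_2)_+,\ \|x_2-c_i\|_2\big\}
\]
is nonpositive and Lipschitz with constant $1$.

In the game with kernel $\kappa$, the whole function $x_1=K(\varphi_1u)$ is determined by the play before $\theta$. At most one index $i$ satisfies $\|x_1-a_i\|_2<d$. If there is one, the second player chooses $v$ on $[\theta,T]$ so that $x_2=c_i$. He thus guarantees $\gamma=0$, and $\rho^\pm=0$ by $(P)$.

In the game with kernel $\kappa_{h_i}$, the first player has a fixed control with $\|x_1-a_i\|_2<d/2$, while $\|x_2-c_i\|_2\ge d$ for every $v$. Hence $\rho_{h_i}^\pm\le-d/2$ for all $i$.
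\end{proof}

\begin{remark}
If $W(0)>0$, the value fails to exist already for $n=1$. Indeed, $b_\ell>0$ for some $\ell$, so $\inf_{|u|=1}\|K(\one_Iu)\|_2>0$ for some step $I$. Take $\U=\V=\{-1,1\}$, $\sigma(x)=\|x\|_2$ and $f=\varphi(t)(u+v)/2$, where $\varphi$ is continuous and close to $\one_I$ in $L^2$. The same two strategies give $\rho^-=0<\rho^+$.
\end{remark}

\section{Fractional Order Systems}\label{sec:frac}

In this section, ``all games'' means all dimensions, control sets, positions, and data satisfying $(A.1)$--$(A.5)$. The compactness criteria below are elementary facts of Fourier analysis, and we include proofs for completeness.

\subsection{Convolution Kernels}

Let $\mu$ be a finite signed measure on $[0,T)$, and let $(Kz)(t)=\int_{[0,t]}z(t-r)\,\mu(dr)$. The corresponding scalar kernel satisfies \eqref{eq:N}. It satisfies $(K)$ if $\mu(\{0\})=0$. Also,
\begin{equation}\label{eq:W0}
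W(0)^2=\sum_r(T-r)\,\mu(\{r\})^2 .
\end{equation}
The measure is called \emph{Rajchman} if $\widehat\mu(\omega)=\int e^{-i\omega r}\mu(dr)\to0$ as $|\omega|\to\infty$. The middle-thirds Cantor measure has no atoms and is not Rajchman; see \cite{Lyons} for background.

\begin{corollary}\label{cor:conv}
All games with the convolution kernel $\mu$ have a value if and only if $\mu$ has no atoms. If $\mu$ has no atoms, then each of the conclusions 2 and 3 of Theorem~\ref{thm:main} holds in all games if and only if $\mu$ is Rajchman.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:converse} and by \eqref{eq:W0}, it suffices to show that $K$ is compact if and only if $\mu$ is Rajchman.

Let $\widehat\mu\to0$. By Plancherel's theorem, $K$ is the norm limit on $L^2[0,T]$ of the operators with multipliers $\widehat\mu\one_{[-j,j]}$. These operators have bounded integral kernels, so they are compact. This argument applies to any finite measure on $[0,\infty)$.

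Conversely, let $K$ be compact. By Lemma~\ref{lem:weak}, the functions $e^{-i\omega t}K(e^{i\omega\,\cdot})(t)=\int_{[0,t]}e^{-i\omega r}\mu(dr)$ tend to zero in $L^2$ as $|\omega|\to\infty$. They differ from $\widehat\mu(\omega)$ by at most $|\mu|((t,T))$. Averaging over $t\in(T-\eta,T)$ gives $\limsup|\widehat\mu(\omega)|\le|\mu|((T-\eta,T))$, and this bound tends to zero with $\eta$.
\end{proof}

\subsection{Caputo-Type Derivatives}

Let $k\colon(0,\infty)\to[0,\infty)$ be nonincreasing, right-continuous, integrable, and not identically zero. Its values on $[T,\infty)$ do not affect the equation, and we set them to zero. Consider
\begin{equation}\label{eq:gen}
(D^kx)(t):=\frac d{dt}\int_0^tk(t-s)\big(x(s)-x_0\big)\,ds=f(t,x(t),u(t),v(t)).
\end{equation}
For $x,z\in L^\infty$, the equality $D^kx=z$ means that $k*(x-x_0)=1*z$ on $[0,T]$. Continuity of $x$ is not required.

Let $\nu$ be the measure on $(0,\infty)$ with $\nu((t,\infty))=k(t)$, and put
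\[
\Phi(\lambda)=\lambda\int_0^\infty e^{-\lambda t}k(t)\,dt=\int(1-e^{-\lambda r})\,\nu(dr),\qquad\operatorname{Re}\lambda>0 .
\]
This is a nonzero Bernstein function. Hence $1/\Phi$ is the Laplace transform of a nonnegative locally finite measure $\mu$ on $[0,\infty)$ \cite[Chs.~3 and~5]{SSV}. It follows that
\begin{equation}\label{eq:sonine}
\int_{[0,t]}k(t-r)\,\mu(dr)=1\quad\text{for a.e. }t>0 .
\end{equation}
Convolving with $k$ and with $\mu$, we see that $D^kx=z$ if and only if $x=x_0+\mu*z$. Thus \eqref{eq:gen} is system \eqref{eq:sys} for the restriction of $\mu$ to $[0,T)$.

\begin{corollary}\label{cor:gen}
\begin{enumerate}
\item If $k(0+)=\infty$, then all games for \eqref{eq:gen} have a value.
\item If $k(0+)<\infty$, then the supremum of $\rho^+-\rho^-$ over elementary games is at least $\sqrt{2T}/k(0+)$. Equality holds if $k$ is continuous on $(0,T)$.
\item If $k(0+)=\infty$, then each of the conclusions 2 and 3 of Theorem~\ref{thm:main} holds in all games if and only if $|\Phi(1+i\omega)|\to\infty$ as $\omega\to\infty$.
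\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:sonine}, $\mu(\{r\})k(t-r)\le1$ for a.e.\ $t>r$. If $k(0+)=\infty$, then $\mu$ has no atoms, and part~1 follows from Corollary~\ref{cor:conv}.

If $k(0+)<\infty$, then letting $t\downarrow0$ in \eqref{eq:sonine} gives $\mu(\{0\})=1/k(0+)$. If $k$ is also continuous on $(0,T)$, the left-hand side of \eqref{eq:sonine} has the jump $k(0+)\mu(\{t\})$ at each $t\in(0,T)$. So $\mu$ has no atoms in $(0,T)$. Part~2 now follows from \eqref{eq:W0} and Theorem~\ref{thm:converse}.

For part~3 we must decide when $K$ is compact. The finite measure $e^{-r}\mu(dr)$ has the Fourier transform $1/\Phi(1+i\omega)$. If this tends to zero, convolution with that measure is compact on $L^2[0,T]$, as in the proof of Corollary~\ref{cor:conv}. Conjugating by multiplication by $e^t$ shows that $K$ is compact.

Conversely, suppose that $\Phi(\lambda_j)$ is bounded for $\lambda_j=1+i\omega_j$ with $\omega_j\to\infty$. Let $x_j(t)=t_+e^{\lambda_jt}$ and $x_0=0$. By Fubini's theorem,
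\[
(D^kx_j)(t)=\int\big(x_j(t)-x_j(t-r)\big)\nu(dr)=e^{\lambda_jt}\Big(t\,\Phi(\lambda_j)+\int\min\{t,r\}\,e^{-\lambda_jr}\nu(dr)\Big).
\]
These functions are uniformly bounded on $[0,T]$, because $\int r\,\nu(dr)=\int k\,dt<\infty$. The functions $x_j=K(D^kx_j)$ tend to zero weakly and have the same positive $L^2$ norm. Hence $K$ is not compact.
\end{proof}

With the normalizing factor equal to $1$, the Caputo--Fabrizio and Atangana--Baleanu kernels of order $\alpha$ are continuous and decreasing, and $k(0+)=1/(1-\alpha)$. For both, the largest gap is therefore exactly $(1-\alpha)\sqrt{2T}$.

\begin{example}
Let $T=1/2$ and $t_j=2^{-2^j}$ for $j\ge0$. Put $k(t)=t_j^{-1/2}$ for $t\in[t_{j+1},t_j)$. Since $t_{j+1}=t_j^2$, we have
\[
t^{-1/4}\le k(t)\le t^{-1/2},\qquad t\in(0,T).
\]
The measure $\nu$ is concentrated at the points $t_j$, and $\nu(\{t_j\})\le t_j^{-1/2}$. Let $\lambda=1+2\pi i/t_l$. For $j\le l$, the ratio $t_j/t_l$ is an integer, so $|1-e^{-\lambda t_j}|\le t_j$. For $j>l$, we have $|1-e^{-\lambda t_j}|\le|\lambda|t_j$ and $t_j^{1/2}=t_{j-1}$. Thus, for every $l$,
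\[
|\Phi(\lambda)|\le\sum_{j\ge0}t_j^{1/2}+2t_l|\lambda|\le\sum_{j\ge0}t_j^{1/2}+2+4\pi .
\]
By Corollary~\ref{cor:gen}, every game with this derivative has a value. By Theorem~\ref{thm:converse}, every family of compact scalar approximating kernels fails to recover the value in some game, and piecewise constant procedures also fail in some game.
\end{example}

\subsection{The Caputo Derivative}

For the Caputo derivative of order $\alpha\in(0,1)$, the measure $\mu$ has the density $\psi(r)=r^{\alpha-1}/\Gamma(\alpha)$. An admissible position $(t_*,w_*(\cdot))$ of \cite{G19} with $t_*<T$ corresponds to $\xi=(t_*,w_*(0),{}^CD^\alpha w_*)$. By \cite[Proposition~1]{G19}, all these triples belong to $G$ when $R_0$ is large enough. The approximating game of \cite{G19} replaces $Kz$ with the Gr\"unwald--Letnikov quotient
\begin{equation}\label{eq:GL}
h^{\alpha-1}\sum_{0\le j\le t/h}(-1)^j\binom{1-\alpha}{j}\,y(t-jh),\qquad y(t)=\int_0^tz(s)\,ds .
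\end{equation}

\begin{corollary}\label{cor:caputo}
Consider the Caputo system under $(A.1)$--$(A.4)$, and let $\sigma$ be continuous on $C([0,T],\R^n)$. Then the game has a value $\rho$, and conclusion 3 of Theorem~\ref{thm:main} holds. The games with \eqref{eq:GL} have values $\rho_h^{\mathrm{GL}}$, which converge to $\rho$ uniformly on $G$. If $\sigma$ is Lipschitz in the uniform norm on bounded sets, then
\[
\sup_{\xi\in G}|\rho_h^{\mathrm{GL}}(\xi)-\rho(\xi)|=O(h^\alpha),
\]
and this order cannot be improved in general.
\end{corollary}
\begin{proof}
Summing the binomial coefficients shows that \eqref{eq:GL} equals $\psi_h*z$, where
\[
\psi_h(r)=h^{\alpha-1}\frac{\Gamma(j+\alpha)}{\Gamma(\alpha)\,j!},\qquad r\in[jh,(j+1)h),\quad j\ge0 .
\]
For $j\ge1$, Gautschi's inequality \cite{Gautschi} states that $(j+1)^{\alpha-1}\le\Gamma(j+\alpha)/j!\le j^{\alpha-1}$. So on each such interval both $\psi$ and $\psi_h$ lie between $\psi((j+1)h)$ and $\psi(jh)$. On $(0,h)$ we have $\psi_h=h^{\alpha-1}$. Hence
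\begin{equation}\label{eq:L1}
\int_0^T|\psi-\psi_h|\,dr\le h^\alpha+\frac{h^\alpha}{\Gamma(1+\alpha)}+h\psi(h)\le4h^\alpha .
\end{equation}

The densities $\psi$ and $\psi_h$ are nonincreasing and do not exceed $2r^{\alpha-1}$. They therefore satisfy \eqref{eq:N} and $(K)$ with common $N$ and $\chi$. By monotonicity, a motion changes over a time $\tau$ by at most $2M\int_0^\tau2r^{\alpha-1}dr$. Thus all motions of all these systems lie in the compact set
\[
D=\{x\in C([0,T],\R^n):\ \|x\|_\infty\le R,\ |x(t)-x(t')|\le4M|t-t'|^\alpha/\alpha\}.
\]
In particular, the kernels are compact, and they are clearly non-atomic.

On $D$, the uniform and $L^2$ topologies coincide. So $\sigma|_D$ is bounded and uniformly continuous with respect to $\|\cdot\|_2$. By McShane's theorem \cite{McShane}, it extends to a uniformly continuous function on $L^2$. Replacing $\sigma$ with this extension changes none of the games and secures $(A.5)$. Theorem~\ref{thm:main} now gives the values and the procedures.

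By Lemma~\ref{lem:stab} and \eqref{eq:L1}, motions of the original and approximating systems with the same controls differ by at most $4C_0Mh^\alpha$ in the uniform norm. This proves the convergence and the rate.

For sharpness, take $n=1$, $f\equiv1$, $t_*=0$, $x_0=0$ and $\sigma(x)=\max_t|x(t)-t^\alpha/\Gamma(1+\alpha)|$. Then $\rho=0$. For $h\le T$, the approximating motion equals $h^\alpha$ at $t=h$. Hence $\rho_h^{\mathrm{GL}}\ge(1/\Gamma(1+\alpha)-1)h^\alpha$, and $\Gamma(1+\alpha)<1$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:caputo} contains assertions (I)--(III) in the setting of \cite{G19}, although our procedures use a different guide. As there, implementing them requires a nearly optimal strategy in the guide's game. We do not treat an additional control-dependent integral cost or the Hamilton--Jacobi characterization, both of which are studied in \cite{G24} for weakly singular kernels.
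\end{remark}

\section{Conclusion}\label{sec:concl}

Under conditions $(A.1)$--$(A.5)$, the three assertions of the main theorem of \cite{G19} rest on two different properties of a convolution kernel. The value exists in all games exactly when the kernel has no atoms. In that case, approximation by games of retarded type and play by piecewise constant controls succeed in all games exactly when the kernel is Rajchman. For Caputo-type derivatives, the first condition says that the kernel of the derivative is unbounded, and the second that its symbol tends to infinity along a vertical line. We do not know for which singular kernels the value persists when the quality index is only assumed uniformly continuous in the $L^\infty$ norm.

\end{document}
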